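# On the Uniformly Fast Convergence of Primal-Dual Newton Steps under Bounded Multipliers and Positive Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical local theory of primal-dual interior point methods gives superlinear convergence in a region that shrinks to a point as the problem approaches degeneracy. We prove a bound that is uniform in this limit. We consider a possibly non-convex program with bounded, Lipschitz continuous Hessians. We assume that along a central path the multipliers are bounded, the equality constraints are uniformly regular, and the reduced Hessian of the barrier function is uniformly positive definite, and that a small residual implies proximity to this path. An algorithm that starts near the path and uses only unmodified primal-dual Newton directions, with steplengths in $[1,2)$, then reduces the barrier parameter from $\mu_0$ to $\epsilon$ in $O(\log\log(\mu_0/\epsilon))$ steps. The constant depends only on the bounds in the assumptions and on the dimension, in general exponentially on the latter. One constant serves for all uniformly smooth problems near a strongly stable minimizer, where linear independence and strict complementarity may both fail. For convex quadratic programs with a central path it depends on the dimension alone. No such bound is possible if the steplengths stay below a constant less than 2.

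*Key words:* nonlinear programming, interior point method, primal-dual method, degeneracy, near-degeneracy, superlinear convergence.

## 1. Introduction

We are concerned with the speed at which an interior point method can solve the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0, \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$, $h:\mathbf R^n\to\mathbf R^q$ and $g:\mathbf R^n\to\mathbf R^t$, $t\ge1$, are twice continuously differentiable. Let $L=f+y^Th+\lambda^Tg$ be the Lagrangian, $H$ its Hessian in $x$, and $A_h,A_g$ the matrices whose columns are the constraint gradients. We write $z=(x,s,y,\lambda)$ and call $z$ *positive* if $s>0$ and $\lambda>0$. The barrier problem with parameter $\mu$ has the optimality conditions

$$F_\mu(z)=\begin{pmatrix}\nabla_xL(x,y,\lambda)\\ S\lambda-\mu e\\ h(x)\\ g(x)+s\end{pmatrix}=0, \tag{1.2}$$

where $S=\mathrm{diag}(s)$ and $e=(1,\dots,1)^T$. A primal-dual Newton step of length $\alpha$ replaces $z$ by $z+\alpha d$, where

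$$F'(z)d=-F_\mu(z). \tag{1.3}$$

Byrd, Liu and Nocedal [3] showed that $\mu$ can be decreased superlinearly, with one full step per barrier problem and no backtracking; see also [5]. They assume linear independence of the active gradients, strict complementarity and second order sufficiency. Their estimates involve the norm of $F'(z)^{-1}$ near the solution, which is unbounded over nearly degenerate problems. Their final section leaves open the effect of degeneracy, near-degeneracy and ill-conditioning.

Later work has mostly treated one fixed degenerate problem. Ralph and Wright [13] and Vicente and Wright [17] relax linear independence but keep strict complementarity. Without strict complementarity the usual Newton-based methods lose superlinear convergence, even on linear complementarity problems [10]. For those problems it can be restored by estimating the degenerate indices or by using higher order directions [8, 14, 15]. Wright and Orban [19] locate the barrier minimizers of (1.1) when both conditions fail. Fast convergence in that case can be obtained by identifying the active set and abandoning the barrier method [18].

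Near-degeneracy is a different difficulty. A constraint can look degenerate over a long range of values of $\mu$ and then turn out to be active or inactive, and an asymptotic rate does not measure what this costs. For linear programming the cost is understood through the work of Vavasis and Ye [16], Monteiro and Tsuchiya [9], whose bound is doubly logarithmic in the accuracy, and Allamigeon et al. [2]. We know of no published counterpart for the steps (1.3) applied to nonlinear, or even quadratic, programs.

Our algorithm is suggested by the problem of minimizing $x_1+\frac12x_2^2$ over $x\ge0$. Write $x=(w\mu,v\sqrt\mu)$, so that $v=w=1$ on the central path. If $\mu$ is reduced to $\rho\mu$, then (1.3) is Newton's method for the equations $w=\rho$, $v^2=\rho$. A full step gives $w=\rho$ and $v=(1+\rho)/2$, and a much longer one would make $w$ negative. The *second* step, however, does not change $w$, and it reaches $v=\sqrt\rho$ if its length is

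$$\alpha(\rho)=\frac{2(1+\rho)}{(1+\sqrt\rho)^2}\in[1,2). \tag{1.4}$$

We therefore define a **cycle** with reduction factor $\rho\in(0,1)$ as four Newton steps for the parameter $\mu^+=\rho\mu$, of lengths $1,\ \alpha(\rho),\ 1,\ 1$. Alternating full and nearly doubled steps is a known device for singular equations [6], and was applied to reformulated complementarity problems in [11]. Here it must also preserve positivity, tolerate dependent gradients, and work uniformly near degeneracy.

To state our hypotheses we fix an $n\times n$ matrix $V$ and put $|d|=\|Vd\|$. The reader may take $V=I$; other choices are used only for quadratic programs. We let $\kappa_i=0$ if $g_i$ is affine and $\kappa_i=1$ otherwise, and $\Lambda=\mathrm{diag}(\lambda)$. Given $K\ge2$, a pair $(z,\mu)$ is *admissible* if $z$ is positive, $0<\mu\le1$, $\mu/2\le s_i\lambda_i\le2\mu$ for all $i$, and the following hold.

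1. (Smoothness) On the set $\{x':|x'-x|\le1/K\}$, each $\varphi\in\{f,h_i,g_i\}$ satisfies, for all $a,b\in\mathbf R^n$,
$$|a^T\nabla^2\varphi(x')b|\le K|a||b|,\qquad |a^T(\nabla^2\varphi(x')-\nabla^2\varphi(x''))b|\le K|x'-x''||a||b|. \tag{1.5}$$
2. (Multipliers) $|y_i|\le K$ and $\kappa_i\lambda_i\le K$ for all $i$.
3. (Curvature) On the null space of $A_h^T$, the matrix $W(z)=H+A_gS^{-1}\Lambda A_g^T$ is positive definite and $d^TW(z)d\ge|d|^2/K$.
4. (Equalities) For each $b\in\mathbf R^q$ there is $d$ with $A_h^Td=b$ and $|d|+\|\Lambda A_g^Td\|\le K\|b\|$.

**Assumptions I.** There is a continuous curve $z(\mu)$, $0<\mu\le\mu_0\le1$, such that $F_\mu(z(\mu))=0$ and $(z(\mu),\mu)$ is admissible. The bounds (1.5) hold on a convex set $X$ that contains every $x$ with $|x-x(\mu)|\le1/K$ for some $\mu$.

No rank condition is imposed on $A_g$, and there is no lower bound on the nonzero slacks or multipliers at the solution.

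Under Assumptions I, one cycle per barrier problem gives local superlinear convergence (Theorem 5.1). If also a small residual implies proximity to the path, an adaptive choice of $\rho$ reaches $\mu\le\epsilon$ in $O(\log\log(\mu_0/\epsilon))$ steps, with a constant determined by $K$ and the dimension. This is our main result (Theorem 5.2). Section 6 verifies the hypotheses, with uniform constants, for three classes of problems.

*Notation.* We put $N=n+q+t$, and $\|\cdot\|$ is the Euclidean norm. The letter $C$ stands for positive numbers bounded by fixed polynomials in $N$ and $K$. Unless we say otherwise, $O(a)$ is a quantity of norm at most $Ca$, and *small* means at most $1/C$ for a suitable such $C$.

## 2. Newton's Method in Scaled Norms

Since $F'(z)^{-1}$ need not be bounded, we first change the norms. For positive $z$ and $\mu>0$ let

$$T=\begin{pmatrix}V/\sqrt\mu\\ A_h(x)^T/\mu\\ S^{-1}A_g(x)^T\end{pmatrix},$$

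and partition vectors $u\in\mathbf R^N$ accordingly as $(u_x,u_h,u_g)$. If $(z,\mu)$ is admissible, conditions 1 and 3 imply that $T$ has full column rank. We measure steps $d$ and residuals $r$ by

$$\|d\|_{z,\mu}=\|(Td_x,\ S^{-1}d_s,\ d_y,\ Sd_\lambda/\mu)\|,\qquad \|r\|^*_{z,\mu}=\|(u,\ r_2/\mu,\ r_3/\mu,\ S^{-1}r_4)\|, \tag{2.1}$$

where $u$ is the shortest solution of $T^Tu=r_1/\mu$. Equivalently, $\|u\|=\max_d r_1^Td/(\mu\|Td\|)$. Our stopping test uses

$$E_\mu(z)=\|F_\mu(z)\|^*_{z,\mu},$$

which costs one least squares solve. We set $E_\mu(z)=\infty$ if $T$ is rank deficient.

In this section $(z,\mu)$ is a fixed admissible pair, and operator norms refer to (2.1). Let $T(x')$ be $T$ with the gradients evaluated at $x'$. Since $\kappa_i/s_i\le2K/\mu$, on a convex set where (1.5) holds we have

$$\|(T(x')-T(x''))d\|\le C|x'-x''|\,|d|/\mu. \tag{2.2}$$

Hence $\|T(x')d\|$ and $\|Td\|$ agree within a factor $C$ when $|x'-x|=O(\sqrt\mu)$.

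Let $Z$ be any convex set that contains $z$, has diameter $O(1)$ in the norm (2.1), and on whose $x$-components (1.5) holds.

**Lemma 2.1** *On $Z$ the Jacobian $F'$ has norm $O(1)$ and Lipschitz constant $O(1)$.*

**Proof.** For $z'\in Z$ put $\sigma=S^{-1}s'$ and $\omega=S\lambda'/\mu$. For a step $d$ put $u=T(x')d_x$, $d_\sigma=S^{-1}d_s$ and $d_\omega=Sd_\lambda/\mu$. The four blocks of $F'(z')d$, scaled as in (2.1), are

$$H(z')d_x/\mu+T(x')^T(0,d_y,d_\omega),\qquad(\omega_id_{\sigma,i}+\sigma_id_{\omega,i})_i,\qquad u_h,\qquad u_g+d_\sigma. \tag{2.3}$$

By conditions 1 and 2, the bilinear form $H(z')$, measured in $|\cdot|$, is $O(1)$ and has Lipschitz constant $O(1)$ in $z'$. Since $|d_x|\le\sqrt\mu\|Td_x\|$, the result follows from (2.2) and (2.3). □

The next lemma allows some of the complementarity products to be much smaller than $\mu$.

**Lemma 2.2** *Let $z'\in Z$ satisfy $0<\sigma_i,\omega_i\le2$ and $\sigma_i\omega_i\ge\rho$ for all $i$, where $0<\rho\le1$. Suppose that $d^TW(z')d\ge|d|^2/C$ on the null space of $A_h(x')^T$, and that either $z'=z$ or $\mu$ is small. Then $\|F'(z')^{-1}\|=O(1/\rho)$.*

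**Proof.** Multiplying the vector in condition 4 by $\mu$ gives, for each $b$, a vector $d^0$ with $(Td^0)_h=b$, $\|Td^0\|\le C\|b\|$ and $|d^0|\le K\mu\|b\|$. By (2.2), replacing $T$ by $T(x')$ changes $Td^0$ by $O(\sqrt\mu\|b\|)$. Thus the equation $(T(x')d^0)_h=b$ also has a solution with $\|T(x')d^0\|\le C\|b\|$.

Let $F'(z')d$ have norm at most 1. After subtracting a suitable $d^0$ from $d_x$, we may assume that $u_h=0$ and that the other blocks of (2.3) are $O(1)$. The second and fourth blocks give

$$d_{\omega,i}=(\omega_i/\sigma_i)u_{g,i}+O(1/\sigma_i). \tag{2.4}$$

Let $\beta^2=\|u_x\|^2+\sum_i(\omega_i/\sigma_i)u_{g,i}^2$. The number $d_x^TW(z')d_x/\mu$ is at least $\|u_x\|^2/C$ and at least $\beta^2-C\|u_x\|^2$, so it is at least $\beta^2/C$. Multiplying the first block by $d_x$ and using (2.4), we obtain

$$\beta^2/C\le C\|u\|+C\sum_i|u_{g,i}|/\sigma_i\le C\beta/\sqrt\rho,$$

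because $\rho/4\le\omega_i/\sigma_i\le4/\rho$ and $\sigma_i\omega_i\ge\rho$. Therefore $\beta=O(\rho^{-1/2})$, and $u$, $d_\sigma$ and $d_\omega$ are $O(1/\rho)$. Multiplying the first block by the vector $d^0$ that corresponds to $b=d_y$ gives $d_y=O(1/\rho)$. □

**Lemma 2.3** *Let $\xi=\|z'-z\|_{z,\mu}$ be small.*

*(a) The point $z'$ is positive, and the norms (2.1) at $z'$ and at $z$ agree within a factor 2.*

*(b) If $E_\mu(z)$ is small, then $F_\mu$ has a positive zero within distance $CE_\mu(z)$ of $z$.*

*(c) If $F_\mu(z)=0$, then $\xi/C\le E_\mu(z')\le C\xi$. A Newton step of length $\alpha\in[1,2]$ from $z'$ ends within distance $(\alpha-1)\xi+C\xi^2$ of $z$.*

**Proof.** Part (a) follows from (2.2). By the two previous lemmas, $F'(z)$, its inverse and the Lipschitz constant of $F'$ near $z$ are all $O(1)$. Part (b) is then the Newton–Kantorovich theorem [12], and part (c) follows from Taylor's theorem. □

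## 3. The Shape of the Central Path

Throughout Sections 3 and 4 we suppose that Assumptions I hold. We write $\|\cdot\|_\mu$ and $\|\cdot\|^*_\mu$ for the norms (2.1) at $(z(\mu),\mu)$. We begin by comparing two points on the path.

**Lemma 3.1** *For $0<\mu'\le\mu\le\mu_0$,*

$$|x(\mu)-x(\mu')|\le C\sqrt\mu,\qquad\lambda(\mu)^Ts(\mu')+\lambda(\mu')^Ts(\mu)\le C\mu, \tag{3.1}$$

$$\|d\|_{\mu'}\le C(\mu/\mu')\|d\|_\mu,\qquad\|r\|^*_{\mu'}\le C(\mu/\mu')\|r\|^*_\mu. \tag{3.2}$$

*Moreover $\|\mu\,\dot z(\mu)\|_\mu\le C$, and the path is bounded.*

**Proof.** By the implicit function theorem the path is differentiable, and $F'(z(\mu))\dot z(\mu)=(0,e,0,0)$. Lemma 2.2 gives $\|\mu\dot z(\mu)\|_\mu\le C$. Thus $|\dot x(\mu)|\le C/\sqrt\mu$, and integration yields the first bound in (3.1).

Write $z=z(\mu)$ and $z'=z(\mu')$. By stationarity and (1.5), both $L(x',y,\lambda)-L(x,y,\lambda)$ and $L(x,y',\lambda')-L(x',y',\lambda')$ are $O(\mu)$. Their sum is $t(\mu+\mu')-\lambda^Ts'-\lambda'^Ts$, which proves the second bound.

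It follows that $s_i'\le Cs_i$ and $\lambda_i'\le C\lambda_i$, so that $1/C\le s_i/s_i'\le C\mu/\mu'$. Together with (2.2) this gives (3.2). Taking $\mu=\mu_0$, we see that $s'$ and $\lambda'$ are bounded. So is $T(x'-x)$, by Taylor's theorem, and hence so is $x'$. □

Fix a limit point $z^*$ of the path as $\mu\to0$. It is a KKT point of (1.1), and (3.1) holds with $z^*$ in place of $z(\mu')$. The set $X$ contains all $x$ with $|x-x^*|\le1/(2K)$. We denote the gradient matrices at $x^*$ by $A_h^*$ and $A_g^*$, and the columns of $A_g^*$ by $a_i$.

We now show that every slack behaves piecewise like $1$, $\sqrt\mu$ or $\mu$. The idea of comparing a slack with its maximum over a level set comes from linear programming [1, 2].

**Lemma 3.2** *The range $(0,\mu_0]$ can be divided into $m_0\le2^{cN}$ intervals, with $c$ an absolute constant, such that on each interval*

$$1/C\le s_i(\mu)/(\gamma_i\mu^{p_i})\le C,\qquad i=1,\dots,t, \tag{3.3}$$

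*for some $\gamma_i>0$ and $p_i\in\{0,\frac12,1\}$. If*

$$\|s(\mu)-s^*\|+\|\lambda(\mu)-\lambda^*\|\le K\sqrt\mu\quad\text{for all }\mu, \tag{3.4}$$

*then $t+1$ intervals suffice.*

**Proof.** Write $z=z(\mu)$ and $\ell_i(d)=s_i^*+\kappa_i\mu-a_i^Td$. Let $\hat s_i(\mu)$ be the supremum of $\ell_i$ over the polyhedron

$$Y(\mu)=\{d:\ \|Vd\|_\infty\le\sqrt\mu,\ \ \|A_h^{*T}d\|_\infty\le\mu,\ \ -(A_g^*\lambda^*)^Td\le\mu,\ \ \ell_j(d)\ge0\text{ for all }j\}.$$

The vector $\nabla_xL(x^*,y,\lambda)=A_h^*(y-y^*)+A_g^*(\lambda-\lambda^*)$ has inner product $O(\sqrt\mu|d|)$ with any $d$. For $d\in Y(\mu)$ this gives $-(A_g^*\lambda)^Td\le C\mu$, and so $\sum_j\lambda_j\ell_j(d)\le C\mu$ by (3.1). All the terms are nonnegative, so $\hat s_i(\mu)\le Cs_i$.

Conversely, $\Delta=x-x^*$ satisfies $A_h^{*T}\Delta=O(\mu)$ and $-a_j^T\Delta=s_j-s_j^*+O(\kappa_j\mu)$. Using (3.1) again, we find $C_1=O(1)$ such that $\Delta/C_1\in Y(\mu)$ and $\ell_j(\Delta/C_1)\ge s_j/C_1$ for all $j$. Thus $\hat s_i(\mu)$ and $s_i(\mu)$ agree within a factor $C$.

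The polyhedron $Y(\mu)$ is defined by at most $2N$ inequalities. Their left hand sides do not depend on $\mu$, and their right hand sides are nonnegative combinations of $1$, $\sqrt\mu$ and $\mu$. By linear programming duality, $\hat s_i$ is the minimum of at most $4^N$ such combinations, one for each dual vertex. Replacing each combination by its largest term changes $\hat s_i$ by a factor of at most 3. The resulting function is pieced together from at most $3\cdot4^N$ monomials, and two distinct monomials cross at most once. This proves the first claim.

Now assume (3.4). If $\lambda_i^*=0$, then $s_i\ge\sqrt\mu/K$ and $|s_i-s_i^*|\le K\sqrt\mu$, so $s_i$ agrees with $\max\{s_i^*,\sqrt\mu\}$ within a factor $C$. Otherwise $s_i^*=0$, and in the same way $\lambda_i=\mu/s_i$ agrees with $\max\{\lambda_i^*,\sqrt\mu\}$. Each index therefore contributes at most one breakpoint. □

On each of these intervals we assign *weights* to the coordinates of $\mathbf R^N$. The coordinates of $u_x$ have weight $\frac12$, those of $u_h$ have weight 1, and $u_{g,i}$ has weight $p_i$. Let $\Pi_0,\Pi_{1/2},\Pi_1$ be the projections onto the coordinates of each weight. Let $T_*=T(x^*)$, formed with $\mu$ and $s(\mu)$.

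The next lemma says that, away from a bounded number of values of $\mu$, the range of $T_*$ nearly splits according to the weights.

**Lemma 3.3** *There is a set $\Gamma\subset(0,\mu_0]$ of $m\le(2n+1)m_0$ points, including $\mu_0$, such that the following holds for every $\mu$, with*

$$\eta=\eta(\mu)=\max_{\nu\in\Gamma}\ \min\{\mu/\nu,\ \nu/\mu\}^{1/2}. \tag{3.5}$$

*(a) If $p_i>0$, then $s_i^*/s_i(\mu)=O(\eta)$. If $p_i<1$, then $\lambda_i^*/\lambda_i(\mu)=O(\eta)$ and $\kappa_i\lambda_i(\mu)=O(\eta)$.*

*(b) For each $d\in\mathbf R^n$ and $p\in\{0,\frac12,1\}$ there is $d^{[p]}\in\mathbf R^n$ such that*

$$\|T_*d^{[p]}-\Pi_pT_*d\|\le C\eta\|T_*d\|.$$

**Proof.** We place in $\Gamma$ the positive endpoints of the intervals of Lemma 3.2. Let $\mu$ lie in the interval $(\nu_-,\nu_+]$. By (3.1), $s_i^*\le Cs_i(\mu')$ and $\lambda_i^*\le C\lambda_i(\mu')$ for all $\mu'$. Letting $\mu'\downarrow\nu_-$ and using (3.3), we get the first two bounds in (a). The third follows from (3.3) and $\kappa_i\lambda_i(\nu_+)\le K$.

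Let $P$ be the diagonal matrix of weights and $\tau=\log(1/\mu)$. By (3.3), on this interval $T_*=B(\mu)e^{\tau P}M$. Here $M$ is a fixed matrix of full column rank, and $B(\mu)$ is diagonal with entries in $[1/C,C]$. The Cauchy–Binet formula gives

$$\phi(\tau):=\log\det(M^Te^{2\tau P}M)=\log\sum_{k=0}^{2n}c_ke^{k\tau},\qquad c_k\ge0.$$

As $\tau$ runs over the real line, the index of the largest term changes at most $2n$ times. We add to $\Gamma$ the corresponding values of $\mu$ that lie in the interval. Since the exponents are distinct integers, every other term is then at most $\eta^2$ times the largest. Now $\phi''(\tau)$ is the variance of $k$ under probabilities proportional to $c_ke^{k\tau}$, so $\phi''(\tau)\le(2n)^3\eta^2$.

Let $\Omega$ be the orthogonal projection onto the range of $e^{\tau P}M$. Differentiating in $\tau$ gives $\phi'=2\,\mathrm{tr}(P\Omega)$ and $\Omega'=(I-\Omega)P\Omega+\Omega P(I-\Omega)$. Hence

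$$\phi''=4\|(I-\Omega)P\Omega\|_F^2.$$

Thus $(I-\Omega)P\Omega=O(\eta)$, and consequently $(I-\Omega)P^2\Omega=O(\eta)$. Each $\Pi_p$ is a fixed quadratic polynomial in $P$, so $(I-\Omega)\Pi_p\Omega=O(\eta)$. We define $d^{[p]}$ by $e^{\tau P}Md^{[p]}=\Omega\Pi_pe^{\tau P}Md$. Part (b) follows because $B(\mu)$ commutes with $\Pi_p$. □

Note that $\sqrt\mu\le\eta\le1$, since $\mu_0\in\Gamma$ and $\mu_0\le1$.

## 4. Solving the Barrier Problem in Four Steps

We now show that, when $\eta$ is small, the problem nearly contains the two-variable example of Section 1. Fix $\mu$, and write $(x,s,y,\lambda)=z(\mu)$ and $\Delta=x-x^*$. By (3.1) and Taylor's theorem, $T_*\Delta=O(1)$. For $0\le v,w\le1$ we define $z(v,w)$ by

$$x(v,w)=x+(v-1)\Delta^{[1/2]}+(w-1)\Delta^{[1]},\qquad y(v,w)=y,$$

$$(s_i(v,w),\lambda_i(v,w))=\begin{cases}(ws_i,\ \lambda_i)&\text{if }p_i=1,\\ (vs_i,\ v\lambda_i)&\text{if }p_i=\frac12,\\ (s_i,\ w\lambda_i)&\text{if }p_i=0.\end{cases}$$

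This map is affine, its derivatives are $O(1)$ in $\|\cdot\|_\mu$, and $z(1,1)=z(\mu)$. It is used only in the analysis.

**Lemma 4.1** *Let $\eta$ be small. There are vectors $\Phi_1,\Phi_2$ such that, for all $\rho$,*

$$F_{\rho\mu}(z(v,w))=(v^2-\rho)\Phi_1+(w-\rho)\Phi_2+R(v,w), \tag{4.1}$$

*where $R$ and its first derivatives are $O(\eta)$ in $\|\cdot\|^*_\mu$ on $[0,1]^2$.*

**Proof.** Let $D=\Pi_0+v\Pi_{1/2}+w\Pi_1$ and $u=T_*\Delta$. By Lemma 3.3(b),

$$T_*(x(v,w)-x^*)=Du+O(\eta),\qquad|x(v,w)-x^*-v\Delta|=O(\eta\sqrt\mu), \tag{4.2}$$

where the errors are affine in $(v,w)$. In particular $X$ contains all points within $1/(4K)$ of $x(v,w)$. By (1.5), the error bounds below hold also for the first derivatives in $(v,w)$.

*Constraints.* Let $\zeta_i=\Delta^T\nabla^2g_i(x^*)\Delta/(2s_i)$, which is $O(\kappa_i\lambda_i)$. Let $D_i$ be the diagonal entry of $D$ that belongs to $g_i$. Expanding about $x^*$ and using (4.2) and $\sqrt\mu\le\eta$, we have

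$$\frac{g_i(x(v,w))+s_i(v,w)}{s_i}=-\frac{s_i^*}{s_i}+D_i(u_{g,i}+1)+v^2\zeta_i+O(\eta).$$

The left hand side vanishes at $v=w=1$. Using this to eliminate $u_{g,i}+1$, we can write the right hand side as

$$(D_i-1)\frac{s_i^*}{s_i}+(v^2-D_i)\zeta_i+O(\eta).$$

By Lemma 3.3(a) the first term is $O(\eta)$, and $\zeta_i=O(\eta)$ unless $p_i=1$. The residual is therefore $(v^2-w)\zeta_i+O(\eta)$ for every $i$. In the same way,

$$h_j(x(v,w))/\mu=(v^2-w)\,\Delta^T\nabla^2h_j(x^*)\Delta/(2\mu)+O(\eta).$$

*Stationarity.* Let $H_*$ be the Hessian of the Lagrangian at $(x^*,y,\lambda)$. By (1.5), $H_*\Delta=\sqrt\mu\,V^Tb$ for some $b=O(1)$. By Lemma 3.3(a), replacing $\lambda$ by $\lambda(v,w)$ changes this Hessian by $O(\eta)$, measured in $|\cdot|$. Put

$$\psi=(b,\ y-y^*,\ e-\Lambda^{-1}\lambda^*)=O(1),\qquad\tilde D=w\Pi_0+v\Pi_{1/2}+\Pi_1.$$

Then, with errors measured in the norm dual to $\|T_*d\|$,

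$$\begin{aligned}\nabla_xL(x(v,w),y,\lambda(v,w))/\mu&=\left[vH_*\Delta+A_h^*(y-y^*)+A_g^*(\lambda(v,w)-\lambda^*)\right]/\mu+O(\eta)\\&=T_*^T\tilde D\psi+O(\eta).\end{aligned}$$

The last line uses $\lambda_i^*/\lambda_i=O(\eta)$ for $p_i<1$. Setting $v=w=1$ shows that $T_*^T\psi=O(\eta)$. By Lemma 3.3(b), for every $d$ and $p$,

$$\psi^T\Pi_pT_*d=\psi^TT_*d^{[p]}+O(\eta\|T_*d\|)=O(\eta\|T_*d\|).$$

Hence $T_*^T\tilde D\psi=O(\eta)$.

*Complementarity.* The product $s_i(v,w)\lambda_i(v,w)$ is $v^2\mu$ if $p_i=\frac12$, and $w\mu$ otherwise. Since $v^2-w=(v^2-\rho)-(w-\rho)$, the three computations give (4.1). □

The first step of a cycle leads far from the central path. We must check that the Newton matrix can be inverted there.

**Lemma 4.2** *Let $v_1=(1+\rho)/2$ and $z_1=z(v_1,\rho)$. If $\eta/\rho$ is small, then $\|F'(z_1)^{-1}\|=O(1/\rho)$ in the norms at $z(\mu)$.*

**Proof.** Since $v_1^2\ge\rho$, only the curvature hypothesis of Lemma 2.2 needs proof. Let $G=\Pi_1(T(x)-T_*)$. By (2.2), $\|Gd\|\le C|d|/\sqrt\mu$. By (1.5), (4.2) and Lemma 3.3(a),

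$$T(x(v,w))d=T_*d+vGd+O(\eta\|T_*d\|). \tag{4.3}$$

Let $u=T(x_1)d$ satisfy $u_h=0$, and put $d'=v_1d^{[1/2]}+d^{[1]}$. Then $|d'-v_1d|=O(\eta\sqrt\mu\|u\|)$, so $Gd'=v_1Gd+O(\eta\|u\|)$. Applying (4.3) at $x$ and at $x_1$ gives

$$T(x)d'=(v_1\Pi_{1/2}+\Pi_1)u+O(\eta\|u\|).$$

By condition 4 we can correct $d'$ so that $A_h(x)^Td'=0$, without affecting these estimates. As in the proof of Lemma 2.2, condition 3 gives $d'^TW(z(\mu))d'/\mu\ge\|T(x)d'\|^2/C$.

Let $u_{(p)}$ be the part of $u_g$ of weight $p$. Since $H(z_1)$ differs from $H(z(\mu))$ by $O(\eta)$ and $v_1\ge\frac12$, the last inequality implies

$$v_1^2\left(d^TH(z_1)d/\mu+\|u_{(1/2)}\|^2\right)+\|u_{(1)}\|^2\ \ge\ \|(I-\Pi_0)u\|^2/C-C\eta\|u\|^2.$$

We divide by $v_1^2$ and use $1/\rho\ge1/v_1^2$ to obtain

$$\begin{aligned}d^TW(z_1)d/\mu&=d^TH(z_1)d/\mu+\|u_{(1/2)}\|^2+\|u_{(1)}\|^2/\rho+\rho\|u_{(0)}\|^2\\&\ge\|(I-\Pi_0)u\|^2/C+\rho\|\Pi_0u\|^2-C\eta\|u\|^2.\end{aligned}$$

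When $\eta/\rho$ is small, this is at least $\|u_x\|^2/C=|d|^2/(C\mu)$. □

We can now describe the effect of a cycle.

**Theorem 4.3** *Suppose that Assumptions I hold. Let $\|z-z(\mu)\|_\mu\le\xi$ and $\mu^+=\rho\mu$, and suppose that*

$$\chi=\min\left\{\frac{\xi+\eta(\mu)}{\rho^2},\ \ \xi+1-\rho\right\}$$

*is small. Then the cycle from $z$ is well defined, and its iterates have $x\in X$. Each step leaves every $s_i$ and $\lambda_i$ at least $\rho/2$ times its previous value. The final iterate $z^+$ satisfies*

$$\|z^+-z(\mu^+)\|_{\mu^+}+E_{\mu^+}(z^+)\le C\chi^4. \tag{4.4}$$

**Proof.** *Case I: $\chi=\xi+1-\rho$.* Lemma 3.1 gives $\|z-z(\mu^+)\|_{\mu^+}=O(\chi)$. All the claims follow by applying Lemma 2.3(c) to each step.

*Case II: $\chi=(\xi+\eta)/\rho^2$.* For $v\ge\frac12$ let

$$\bar d(v,w)=\frac{\rho-v^2}{2v}\,\partial_vz+(\rho-w)\,\partial_wz.$$

Differentiating (4.1), we find that

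$$F'(z(v,w))\,\bar d(v,w)=-F_{\mu^+}(z(v,w))+O(\eta). \tag{4.5}$$

The definitions of $v_1$ and $\alpha(\rho)$ give

$$z(1,1)+\bar d(1,1)=z_1,\qquad z_1+\alpha(\rho)\,\bar d(v_1,\rho)=z(\sqrt\rho,\rho)=:z_2.$$

We compare the actual steps with these ideal ones, in the norms at $z(\mu)$. By (4.5) and Lemma 2.1, the first Newton direction $d$ satisfies $F'(z)(d-\bar d(1,1))=O(\xi+\eta)$. Since $F'(z)^{-1}=O(1)$, the first iterate is $z_1+O(\xi+\eta)$. Because $(\xi+\eta)/\rho$ is small, Lemmas 2.1 and 4.2 show that the inverse Jacobian there is $O(1/\rho)$. Using (4.5) again, we see that the second iterate is $z_2+O((\xi+\eta)/\rho)$.

The scaled slacks and inequality multipliers of $z_1$ and $z_2$ are at least $\rho$. Those of the actual iterates therefore agree with them up to factors $1+O(\chi)$. This proves the bound on the decrease of $s_i$ and $\lambda_i$ for the first two steps. Membership in $X$ follows from the remark after (4.2).

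It remains to locate $z_2$. The function

$$\delta(v)=\|z(v,v^2)-z(v^2\mu)\|_{v^2\mu},\qquad\sqrt\rho\le v\le1,$$

is continuous and vanishes at $v=1$. By (4.1) and (3.2),

$$\|F_{v^2\mu}(z(v,v^2))\|^*_{v^2\mu}=O(\eta/\rho).$$

Hence, as long as $\delta(v)$ is within the radius allowed in Lemma 2.3, part (c) of that lemma gives $\delta(v)=O(\eta/\rho)$. For small $\chi$ this is less than half that radius. By continuity, $\delta(\sqrt\rho)=O(\eta/\rho)$.

By (3.2), the second iterate is therefore within $O(\chi)$ of $z(\mu^+)$ in the norm $\|\cdot\|_{\mu^+}$. Applying Lemma 2.3(c) to the two remaining full steps completes the proof. □

## 5. Strategies for the Barrier Parameter

We give two rules for choosing $\rho$. Neither uses $\Gamma$, the weights, or an estimate of the active set. The first is the update analyzed in [3] for regular problems.

**Strategy 1:** (Fixed superlinear decrease.) Choose $0<\delta<1/9$. Set $\mu^+=\mu^{1+\delta}$ and perform one cycle.

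**Theorem 5.1** *Suppose that Assumptions I hold. Start Strategy 1 with $\|z-z(\mu)\|_\mu\le\sqrt\mu$, where $\mu$ is below a threshold that depends on the problem and on $\delta$. Then all iterates are positive, and the points $z_k$ at the ends of the cycles satisfy*

$$\|F_{\mu_k}(z_k)\|=o(\mu_k),\qquad|x_k-x^*|\le C\sqrt{\mu_k}.$$

*In particular, $\|F_0(z_k)\|$ converges to zero with Q-order $1+\delta$.*

**Proof.** In this proof the constants in $O(\cdot)$ may depend on the problem. Since $\Gamma$ is finite, $\eta(\mu)=O(\sqrt\mu)$, and so $\chi=O(\mu^{1/2-2\delta})$. The right hand side of (4.4) is $O(\mu^{2-8\delta})$, which is $o(\mu^+)$ because $\delta<1/9$. The starting condition is therefore reproduced at $\mu^+$.

The path is bounded, so $\|r\|=O(\|r\|^*_\mu)$. This gives the first estimate, and the second follows from (3.1). Finally, $\|F_0(z_k)\|=(\sqrt t+o(1))\mu_k$. □

The threshold in this theorem depends on the smallest point of $\Gamma$, so it is not uniform. To obtain a uniform bound, the algorithm must slow down near each point of $\Gamma$ and speed up between them. It does so by trial and error, and this requires a reliable stopping test.

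**Assumption II.** If $\mu\le\mu_0$, $z$ is positive, $x\in X$ and $E_\mu(z)\le1/K$, then $\|z-z(\mu)\|_\mu\le KE_\mu(z)$.

**Strategy 2:** (Adaptive decrease.) Choose a tolerance $\theta>0$. Start with $\mu=\mu_0$, $\rho=e^{-\theta}$, and a positive $z$ such that $x\in X$ and $E_\mu(z)\le\theta/2$. Repeat the following.

1. Attempt a cycle from $z$ with factor $\rho$. Call it successful if its steps are well defined, its iterates are positive with $x\in X$, and $E_{\rho\mu}(z^+)\le\theta\rho^8$.
2. After a success, replace $(z,\mu,\rho)$ by $(z^+,\rho\mu,\rho^2)$. After a failure, keep $z$ and $\mu$ and replace $\rho$ by $\sqrt\rho$.

**Theorem 5.2** *Suppose that Assumptions I and II hold and that $\theta\le1/C$, for a suitable polynomial $C$ in $N$ and $K$. For every $\epsilon\in(0,\mu_0)$, Strategy 2 reaches $\mu\le\epsilon$ after at most*

$$c\,m\left[\frac1\theta\log\frac1\theta+\log\Big(2+\log\frac{\mu_0}{\epsilon}\Big)\right] \tag{5.1}$$

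*Newton steps, including those of failed cycles. Here $c$ is an absolute constant and $m\le2^{cN}$. If (3.4) holds, then $m\le(2n+1)(t+1)$. The final iterate satisfies*

$$g(x)<0,\qquad\|h(x)\|\le\epsilon,\qquad|x-x^*|^2+|f(x)-f(x^*)|\le C\epsilon. \tag{5.2}$$

**Proof.** The inequality $E_\mu(z)\le\theta\rho^4$ holds initially and is preserved by both updates. By Assumption II we may take $\xi=K\theta\rho^4$ in Theorem 4.3. Put $\ell=\log(1/\rho)$. If $\eta(\mu)\le\theta\rho^4$, or if $\ell\le\theta$, then $\chi=O(\theta\rho^2)$. In either case the cycle succeeds, because (4.4) gives

$$E_{\rho\mu}(z^+)\le C\theta^4\rho^8\le\theta\rho^8.$$

Let $\tau=\log(\mu_0/\mu)$, and let $\mathrm{dist}(\tau)$ be its distance to the set $\{\log(\mu_0/\nu):\nu\in\Gamma\}$. Then $\eta=e^{-\mathrm{dist}(\tau)/2}$. We have shown that a cycle succeeds whenever

$$\ell\le\varphi(\tau):=\max\left\{\theta,\ \frac{\mathrm{dist}(\tau)-2\log(1/\theta)}{8}\right\}.$$

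The function $\varphi$ has Lipschitz constant $1/8$.

We claim that $\ell\ge\varphi(\tau)/2$ at every attempt. This holds initially, since $\varphi(0)=\theta$. A failure requires $\ell>\varphi(\tau)$, so the claim survives the halving of $\ell$. After a success the new values are $\tau+\ell$ and $2\ell$, and

$$\varphi(\tau+\ell)\le\varphi(\tau)+\ell/8\le3\ell.$$

This proves the claim. It also shows that $\varphi\le3\ell$ on $[\tau,\tau+\ell]$, so the integral of $1/\varphi$ over this interval is at least $1/3$.

Let $\bar\tau=\log(\mu_0/\epsilon)$. The number of successes is thus at most $1+3\int_0^{\bar\tau}d\tau/\varphi(\tau)$. Since $\mathrm{dist}(\tau)\le\bar\tau$ on this range,

$$\int_0^{\bar\tau}\frac{d\tau}{\varphi(\tau)}\le2m\int_0^{\bar\tau}\frac{da}{\max\{\theta,\ (a-2\log(1/\theta))/8\}}\le2m\left[\frac2\theta\log\frac1\theta+8+8\log\Big(1+\frac{\bar\tau}{\theta}\Big)\right].$$

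Successes double $\ell$ and failures halve it. Since $\ell$ starts at $\theta$ and never falls below $\theta/2$, the failures exceed the successes by at most one. This proves (5.1). The bounds on $m$ come from Lemmas 3.2 and 3.3.

The first two inequalities in (5.2) follow from $E_\mu(z)\le\theta$. Assumption II and (3.1) give $|x-x^*|^2=O(\mu)$ and $\lambda^{*T}g(x)=O(\mu)$. The bound on $f$ then follows from $L(x,y^*,\lambda^*)-f(x^*)=O(|x-x^*|^2)$. □

Steplengths close to 2 cannot be avoided, even on problems that satisfy all the regularity conditions of [3].

**Proposition 5.3** *Let $0<\beta\le1$ and $0<a\le\beta\epsilon/2$. Consider minimizing $\frac12(x+a)^2$ subject to $-x\le0$, starting from $x=s=x_0>\epsilon$ and $\lambda=x_0+a$. Any sequence of Newton steps with lengths in $[0,2-\beta]$ and arbitrary parameters $\mu\ge0$ needs at least $\log(x_0/\epsilon)/\log(4/\beta)$ steps to reach $x\le\epsilon$.*

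**Proof.** The equations $s=x$ and $\lambda=x+a$ are preserved by the steps. While $x\ge\epsilon$, we have

$$x^+=x+\alpha\,\frac{\mu-x(x+a)}{2x+a}\ \ge\ x\left[1-\alpha\Big(\frac12+\frac a{4x}\Big)\right]\ \ge\ \frac\beta4\,x.\qquad\square$$

## 6. Problems That Satisfy the Assumptions

We will use the following consequence of (2.1). If $z$ is positive and $E_\mu(z)\le\theta\le\frac14$, then

$$\|h\|\le\theta\mu,\qquad|g_i+s_i|\le\theta s_i,\qquad|s_i\lambda_i-\mu|\le\theta\mu.$$

Moreover, with $u$ as in (2.1), the multipliers $\hat y=y-u_h$ and $\hat\lambda=\lambda-\mu S^{-1}u_g$ satisfy

$$\nabla_xL(x,\hat y,\hat\lambda)=\sqrt\mu\,V^Tu_x,\qquad\|\hat y-y\|\le\theta,\qquad|\hat\lambda_i-\lambda_i|\le2\theta\lambda_i. \tag{6.1}$$

We consider convex problems first.

**Theorem 6.1** *Let $q=0$, $X=\mathbf R^n$ and $\mu_0=1$.*

*(a) Let $f$ be quadratic with Hessian $Q\succeq0$, let $g$ be affine, and let $Q+A_gA_g^T$ be nonsingular. Suppose that $F_1$ has a positive zero. Then Assumptions I and II hold with $V=Q^{1/2}$ and with $K$ bounded by a polynomial in $N$.*

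*(b) Let $V=I$, and let (1.5) hold on $\mathbf R^n$ with constant $K_0\ge2$. Suppose that $\nabla^2f\succeq I/K_0$ and that each $g_i$ is convex. Suppose also that some $\hat x$ has $g(\hat x)<0$, $g_i(\hat x)\le-\kappa_i/K_0$ for all $i$, and objective value within $K_0$ of the optimal value. Then Assumptions I and II hold with $K$ bounded by a polynomial in $N$ and $K_0$.*

**Proof.** In both cases the barrier function is strictly convex and has compact level sets. In case (a) this follows from the identity $f(x)=\frac12|x-x(1)|^2-\lambda(1)^Tg(x)+\text{constant}$. Thus $F_\mu$ has exactly one positive zero $z(\mu)$.

Next we show that every positive $z$ with $E_\mu(z)\le\frac14$ is admissible. In case (a) this is immediate, with constant 2. In case (b) only condition 2 needs proof. Let $f^*$ be the optimal value. Since $x$ is feasible, strong convexity and (6.1) give

$$f(\hat x)+\hat\lambda^Tg(\hat x)\ \ge\ f(x)+\hat\lambda^Tg(x)-K_0\mu\ \ge\ f^*-(3t+K_0)\mu.$$

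This bounds $\kappa_i\hat\lambda_i$, and hence $\kappa_i\lambda_i$.

By Lemma 2.2 and the implicit function theorem, $z(\mu)$ is continuous. Assumption II follows, after enlarging $K$ polynomially, from parts (a) and (b) of Lemma 2.3 and the uniqueness of the zero. □

In case (a), dividing $f$, $\lambda$ and $\mu$ by the same number changes neither the steps nor the test, so $\mu_0$ may be arbitrary. Linear equalities can be eliminated beforehand. For such quadratic programs the number of steps is therefore at most

$$C(N)\log\big(2+\log(\mu_0/\epsilon)\big),$$

where $C(N)$ depends on the dimension alone, however ill-conditioned $Q$ and $A_g$ may be.

We turn to non-convex problems. Let $\bar x$ be a KKT point with active set $\mathcal A$. The Mangasarian–Fromovitz condition requires that $A_h(\bar x)$ have full column rank, and that some $d$ satisfy $A_h(\bar x)^Td=0$ and $\nabla g_i(\bar x)^Td<0$ for $i\in\mathcal A$. It implies that the convex set $\mathcal M$ of multipliers at $\bar x$ is compact [4]. Let $\mathcal P$ be the set of indices $i$ such that $\lambda_i>0$ for some element of $\mathcal M$. We consider two second order conditions.

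(S) For every $(y,\lambda)\in\mathcal M$, the Hessian $H$ is positive definite on the subspace where $A_h^Td=0$ and $\nabla g_i^Td=0$ for all $i$ with $\lambda_i>0$.

(S′) For every $(y,\lambda)\in\mathcal M$, the Hessian $H$ is positive definite on the subspace where $A_h^Td=0$ and $\nabla g_i^Td=0$ for all $i\in\mathcal P$.

Under the Mangasarian–Fromovitz condition, (S) characterizes the strongly stable minimizers of Kojima [7]. Condition (S′) is weaker. If a strictly complementary multiplier exists, (S′) is the usual second order sufficient condition, imposed on all multipliers. Either condition makes $\bar x$ a strict local minimizer.

**Theorem 6.2** *Let $V=I$, and let the Mangasarian–Fromovitz condition hold at the KKT point $\bar x$.*

*(a) Suppose that (S) holds. Fix a neighborhood $U$ of $\bar x$ and a number $K_0$. There are positive numbers $K,\mu_0,\delta$ and a ball $X$ about $\bar x$ with the following property. Assumptions I and II hold for every problem whose functions are within $\delta$ of the given ones in $C^2(U)$ and have $K_0$-Lipschitz Hessians on $U$.*

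*(b) Suppose that (S′) holds and that the Hessians are Lipschitz continuous near $\bar x$. Then the given problem satisfies Assumptions I and II for some $K$, $\mu_0$ and $X$, with $x^*=\bar x$.*

**Proof.** (a) By (S), Finsler's lemma and the compactness of $\mathcal M$, there are $\pi,\gamma>0$ such that, at $\bar x$ and for all $(y,\lambda)\in\mathcal M$,

$$H+\pi\Big(A_hA_h^T+\sum_{i\in\mathcal A}\lambda_i\nabla g_i\nabla g_i^T\Big)\succeq2\gamma I. \tag{6.2}$$

This inequality persists, with $\gamma$ in place of $2\gamma$, under sufficiently small changes in all its terms.

*Admissibility.* Let $\mathcal B$ be the closed ball of radius $2r$ about $\bar x$. Call $z$ *nearly central* if it is positive, $x\in\mathcal B$, and $E_\mu(z)\le\theta_0$ for some $\mu\le\mu_0$. Let $r,\delta,\mu_0,\theta_0$ tend to zero. Along any sequence of nearly central points we have $\nabla_xL(x,\hat y,\hat\lambda)\to0$ by (6.1), $\hat\lambda_i\to0$ for $i\notin\mathcal A$, and $s_i\to0$ for $i\in\mathcal A$. If the multipliers were unbounded, normalizing them would contradict the Mangasarian–Fromovitz condition. Hence $(y,\lambda)$ approaches $\mathcal M$.

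When the four parameters are small enough, nearly central points therefore have bounded multipliers and satisfy $\lambda_i/s_i\ge\pi\lambda_i$ for $i\in\mathcal A$. Condition 3 follows from (6.2), and condition 4 from the rank of $A_h$. So all nearly central points are admissible, with a common constant.

*Uniqueness.* Let $z$ and $z'$ be positive zeros of $F_\mu$ with $x,x'\in\mathcal B$, and put $d=x'-x$. Let a tilde denote the average over the segment from $z$ to $z'$. Subtracting the two systems gives $\tilde A_h^Td=0$ and

$$d^T\tilde Hd+\sum_i\frac{\lambda_i\lambda_i'}{\mu}\big(\widetilde{\nabla g_i}^{\,T}d\big)^2=0.$$

For $i\in\mathcal A$,

$$\frac{\lambda_i\lambda_i'}{\mu}=\frac{\max\{\lambda_i,\lambda_i'\}}{\max\{s_i,s_i'\}}\ge\pi\,\frac{\lambda_i+\lambda_i'}2.$$

The mean of the two multiplier vectors is close to the convex set $\mathcal M$. Thus (6.2) forces $d=0$, and then $z=z'$.

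*Existence.* Fix $r$ so small that $\bar x$ is also the only minimizer of the given problem on $\mathcal B$. The Mangasarian–Fromovitz condition provides points with $h=0$ and $g<0$ arbitrarily close to $\bar x$. By the implicit function theorem, each of them persists under small perturbations of the problem. Hence $f-\mu\sum_i\log(-g_i)$ has a minimizer on $\{x\in\mathcal B:h=0,\ g<0\}$ when $\delta$ is small enough.

Each term $-\log(-g_i)$ is bounded below on this set. Comparison with the points above shows that every limit of these minimizers, as $\delta,\mu\to0$, is feasible and optimal on $\mathcal B$ for the given problem. It therefore equals $\bar x$. After reducing $\delta$ and $\mu_0$, the minimizers lie within $r/8$ of $\bar x$ and give positive zeros $z(\mu)$ of $F_\mu$.

Let $X$ be any convex set between the balls of radii $r/4$ and $r$ about $\bar x$. Continuity of $z(\mu)$ and Assumption II now follow from uniqueness, as in Theorem 6.1.

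(b) Take $\delta=0$; here the constants in $O(\cdot)$ may depend on the problem. Condition (S′) gives (6.2) with the sum replaced by $\sum_{i\in\mathcal P}\nabla g_i\nabla g_i^T$. It suffices to show that $s_i=O(\mu)$ for $i\in\mathcal P$ at nearly central points. For then $\lambda_i/s_i$ and $\lambda_i\lambda_i'/\mu$ exceed $\pi$ for small $\mu$, and the proof of (a) applies.

Choose $(\bar y,\bar\lambda)\in\mathcal M$ with $\bar\lambda_i>0$ for all $i\in\mathcal P$, and let $d=x-\bar x$. We add the second order expansions of

$$L(\bar x,\hat y,\hat\lambda)-L(x,\hat y,\hat\lambda)\qquad\text{and}\qquad L(x,\bar y,\bar\lambda)-L(\bar x,\bar y,\bar\lambda).$$

We bound the Hessian terms from below by the modified (6.2), with the gradients averaged between $\bar x$ and $x$. Using (6.1), we obtain

$$\sum_{i\in\mathcal P}\bar\lambda_i|g_i(x)|+\gamma\|d\|^2\le\pi\sum_{i\in\mathcal P}g_i(x)^2+O(\mu+\sqrt\mu\,\|d\|).$$

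For small $r$ we have $\pi|g_i(x)|\le\bar\lambda_i/2$ on $\mathcal P$. Therefore $g_i(x)=O(\mu)$, and hence $s_i=O(\mu)$, for $i\in\mathcal P$. □

The proof shows that $X$ may be a ball of radius $r/2$ about any starting point within $r/4$ of $\bar x$. The algorithm thus does not need to know $\bar x$.

If in part (a) the active gradients at $\bar x$ are linearly independent, then (3.4) holds with a common constant. Indeed, $s(\mu)-s^*$ and $A_h^*(y(\mu)-y^*)+A_g^*(\lambda(\mu)-\lambda^*)$ are of order $\sqrt\mu$, and the multipliers outside $\mathcal A$ are of order $\mu$. In this case the factor $m$ in (5.1) is at most $(2n+1)(t+1)$.

## 7. Final Remarks

Under Assumptions I and II, the three difficulties named in [3] have a limited effect on the number of Newton steps. Degeneracy calls for one long step in each cycle. Near-degeneracy produces a bounded number of exceptional values of $\mu$, and passing each of them costs a number of steps that is doubly logarithmic in the accuracy. Ill-conditioning enters only through $K$, and for convex quadratic programs it does not enter at all.

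The analysis has limitations. The general bound on $m$ is exponential in the dimension. Exponential growth is known to occur, already in linear programming, for methods confined to a wide neighborhood of the central path [1]. The tolerance $\theta$ must be small in terms of $N$ and $K$. The curvature condition excludes problems such as minimizing $x^4$ over $x\ge0$. On a fixed regular problem, the one-step method of [3] is asymptotically faster than ours.

We have also assumed exact Newton steps and a starting point near the path. We have not studied the effect of conjugate gradient residuals, merit functions or rounding errors on the long step.
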